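# Matrix Inversion with Moderate Precision: The Optimal Number of Multiplications up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Summary:** We count the matrix multiplications needed to invert a matrix with singular values in $[1/\kappa,1]$ to within a residual norm $\varepsilon\le 1/2$. The arithmetic is exact, linear combinations are free, and the program does not depend on the matrix size. Assume that $\log_2(1/\varepsilon)\le(\log_2\kappa)^c$, where $c>0$ is a small absolute constant. We prove that $\log_2\kappa+\log_2\log_2(1/\varepsilon)+O(1)$ multiplications are necessary and sufficient for Hermitian indefinite and for general matrices. For positive definite matrices the first term is halved. The additive constant depends on neither $\kappa$ nor $\varepsilon$. Thus, in this range, both the critical and the refinement terms in the cost of scaled Newton's iteration can be halved, and neither can be decreased further. The constants are large, and numerical stability is not claimed.

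**Key Words:** residual correction, Newton's iteration, homotopic algorithms, nonscalar complexity, weighted polynomial approximation, generalized inverse

**2020 AMS Math. Subject Classification:** 65F10, 65F60, 65Y20

# 1 Introduction

## 1.1 The cost of residual correction

We write RC for "residual correction", MM for "matrix multiplication", and $\log$ for $\log_2$. The basic RC process is Newton's iteration $X\leftarrow 2X-XMX$ [S33], which squares the residual $I-XM$ at the price of two MMs. Its work has two parts.

a) The *critical stage* brings the residual norm below $1/2$. With the scaling of [PS91] and a condition number at most $\kappa$, it takes about $\log\kappa$ steps, or half as many if $M$ is positive definite.

b) The *refinement stage* brings the norm below $\varepsilon$. It takes about $g=\log\log(1/\varepsilon)$ steps.

Pan, Kunin, Rosholt, and Cebecioğlu [PKRC02] organize the critical stage as a homotopy through shifted matrices $M+tI$. Their main estimate for unstructured Hermitian matrices, definite or not, is $0.5\log\kappa+O(H)$ RC steps plus the refinement steps, where $H$ is the number of homotopic steps [PKRC02, Table 8.1]. We ask for the least possible number of MMs in both stages together.

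## 1.2 The main result

A *program* starts with $I$, $M$, and $M^*$ and forms products and real linear combinations. Only the products are counted. The program and its coefficients may depend on $\kappa$ and $\varepsilon$, but not on $M$ or its size. It must output $X$ with $\|I-XM\|_2\le\varepsilon$ for every square matrix $M$ of a given class whose singular values lie in $[1/\kappa,1]$.

**Theorem 1.1.** *There are absolute constants $C$ and $c>0$ with the following property. Let $\kappa\ge2$, $0<\varepsilon\le1/2$, and $g=\log\log(1/\varepsilon)$. Write $\alpha=1/2$ for the class of Hermitian positive definite matrices, and $\alpha=1$ for the classes of Hermitian and of general matrices. Then the least number $\mu$ of MMs in a program satisfies*
$$\alpha\log\kappa+g-C\ \le\ \mu\ \le\ \alpha\log\kappa+g+\max\{0,\ g-c\log\log\kappa\}+C .$$
*In particular, $|\mu-\alpha\log\kappa-g|\le C$ whenever $\log(1/\varepsilon)\le(\log\kappa)^c$.*

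The lower bound is the classical degree bound. Our contribution is the upper bound.

Table 1.1: **Numbers of MMs, up to additive constants, with two MMs per RC step**

| | positive definite $M$ | indefinite $M$ |
|---|---|---|
| scaled Newton [PS91] | $\log\kappa+2g$ | $2\log\kappa+2g$ |
| homotopic RC [PKRC02] (cf. Remark 2.1) | $\log\kappa+2g+O(H)$ | $\log\kappa+2g+O(H)$ |
| this paper, for $\log(1/\varepsilon)\le(\log\kappa)^c$ | $0.5\log\kappa+g$ | $\log\kappa+g$ |
| lower bound | $0.5\log\kappa+g$ | $\log\kappa+g$ |

To meet the degree bound, all but a bounded number of the MMs must nearly double the degree. Newton's iteration doubles it only once per two MMs. We therefore run a process of repeated squaring whose iterates quickly become negligible at the larger eigenvalues. If $y$ is the quantity to be squared and $A$, $B$ are suitably scaled, then $(y+A)(y+B)$ acts as $y^2$ at the smaller eigenvalues and as $AB$ at the larger ones. In this way the RC steps for the larger eigenvalues require no MMs of their own.

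This device cannot supply high precision at the smallest eigenvalues. There we multiply a high power of an approximation to $(M+\beta I)^{-1}$ by a polynomial that is available as a linear combination of earlier iterates.

## 1.3 Related works

The homotopic approach is developed further in [PKRK06]. The best published counts that we know for refinement come from higher order processes. Sao [S26] uses about $1.58$ MMs per doubling of the number of terms of the Neumann series, and about $1.54$ with a numerically computed kernel. Counting only nonscalar multiplications is the model of [PS73]. Schemes in which every MM doubles the degree are optimized numerically in [JFR21], and [RJL26] studies related recursive expansions of the step function.

Several of our ingredients have earlier sources. The folding of the spectrum in Section 3 is the Chebyshev acceleration of [PS91], to which we add an average over earlier iterates. The initial approximation (4.1) imitates the approximation of $1/x$ by sums of exponentials (see [SV13]). Separating products by small scalar factors is in the spirit of [BCRL79]. Lemma 5.1 is a form of Richardson extrapolation. Proposition 5.1 belongs to approximation with varying weights [T94], although its proof is elementary.

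## 1.4 Organization of the paper

Section 2 recalls basic facts and proves the lower bound. Section 3 studies the squaring process, and Section 4 inserts RC steps into it. Section 5 describes a long homotopic step. Section 6 combines these tools for positive definite matrices, and Section 7 completes the proof of Theorem 1.1. Section 8 states what remains open.

# 2 RC Steps and the Degree Bound

On a Hermitian input, a program evaluates a polynomial, and the residual norm is a maximum over the eigenvalues. We thus work with polynomials in one real variable and call a product of two of them an MM.

Suppose that $U_1$ and $U_2$ approximate $1/x$ with residuals $r_i=1-xU_i$. Then
$$U=U_1+U_2(1-xU_1)\quad\text{has the residual}\quad 1-xU=r_1r_2. \tag{2.1}$$
This takes two MMs, and for $U_1=U_2$ it is Newton's step.

We use Markov's inequality: a polynomial of degree $\Delta$ bounded by $1$ on an interval of length $\ell$ has its derivative bounded by $2\Delta^2/\ell$ there. By $T_j$ we denote the Chebyshev polynomials.

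**Proposition 2.1.** *Let $r$ be a polynomial of degree at most $\Delta$ with $r(0)=1$. If $|r|\le\varepsilon$ on $[1/\kappa,1]$, then $\Delta\ge\frac12(\sqrt\kappa-1)\ln(1/\varepsilon)$. If the same bound also holds on $[-1,-1/\kappa]$, then $\Delta\ge(\kappa-1)\ln(1/\varepsilon)$.*

**Proof.** We may pass to the real part of $r$. The extremal property of the Chebyshev polynomials gives
$$1\le\varepsilon\,T_\Delta\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\varepsilon\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{\Delta}\le\varepsilon\, e^{2\Delta/(\sqrt\kappa-1)}.$$
For the second claim, apply the first to the even part of $r$, viewed as a polynomial in $x^2$. □

A program with $\mu$ MMs, applied to real $1\times1$ matrices, has a residual of degree at most $2^\mu+1$. This proves the lower bound of Theorem 1.1.

**Remark 2.1.** Start with a multiple of $I$ and perform $j$ scaled Newton's steps for matrices $M+t_hI$, with any complex shifts $t_h$. The residual has degree at most $2^j$. For indefinite inputs, therefore, $j\ge\log\kappa+g-O(1)$. So, when the homotopy is built from Newton's steps, the term $O(H)$ in the indefinite case of Table 1.1 is at least $\log\kappa-O(1)$.

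# 3 A Squaring Process with Memory

Let $n_0$ be a sufficiently large absolute constant that is a power of two. In Sections 3 and 4 we freely use inequalities that hold once $n_0$ is large.

Fix an integer $m\ge n_0$ and a point $x\in(0,1]$. For integers $k\le m-n_0/2$ write
$$\xi_k=4^kx,\qquad \eta_k=2^{-(m-k)^{1/10}},\qquad L_k=\lceil 50(m-k)^{1/10}\rceil .$$
Then $\eta_k\le\eta_{k+1}\le\frac65\eta_k$, $\sum_k\eta_k\le10^{-3}$, and $L_k-L_{k+1}\in\{0,1\}$. Let $\lambda=21/20$, and define the weights
$$h_{k,j}=\frac{\lambda^{k-j}}{\lambda+\lambda^2+\dots+\lambda^{L_k}}\quad\text{for } k-L_k\le j<k,\qquad h_{k,j}=0\ \text{ otherwise}.$$
Since $\lambda^{50}>8$ and $\lambda^2<9/8$, we have
$$h_{k,j}\le\lambda^{k-j}\eta_k^3,\qquad h_{k+1,j}\le\tfrac98h_{k,j}\ \ (j<k),\qquad h_{k+1,k}\le\eta_k/10. \tag{3.1}$$

Put $q_j=1$ for $j<0$ and $q_0=1-x$. For $0\le k<m-n_0/2$ let
$$s_k=\sum_jh_{k,j}q_j,\qquad y_k=q_k+(1-\eta_k)(q_k-s_k),\qquad q_{k+1}=y_k^2+e_k. \tag{3.2}$$
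The perturbations $e_k$ will come from the RC steps. We require that
$$|e_k|\le\eta_k^2\min(\xi_k,1). \tag{3.3}$$
While $s_k\approx1$, the recurrence is close to the Chebyshev map $q\mapsto(2q-1)^2$. Later the average $s_k$ decreases and lets $q_k$ converge to zero.

Write $d_k=1-q_k$ and $\sigma_k=1-s_k=\sum_jh_{k,j}d_j$.

**Lemma 3.1.** *Let (3.3) hold for $0\le k<t$. Then for $0\le k\le t$:*

a) $\frac12\min(\xi_k,\eta_k)\le d_k\le\min(2\xi_k,\,1+\eta_k^2)$;

b) $d_k\ge\min(\sigma_k,\,9/10)$;

c) $0\le\sigma_k\le\eta_k^3\xi_k$ *and* $|y_k|\le1$;

d) $d_{k+1}\ge\frac65\min(d_k,\ \eta_k+\sigma_k,\ 3/4)$, *provided that* $k<t$.

**Proof.** Claims a) and b) hold for $k=0$, because $d_0=\xi_0$ and $\sigma_0=0$. Assume them up to $k$.

*Claims c) and d).* By (3.1) and a),
$$0\le\sigma_k\le2\eta_k^3\xi_k\sum_{i\ge1}(\lambda/4)^i\le\eta_k^3\xi_k.$$
Since $q_k\ge-\eta_k^2$,
$$1+y_k=(2-\eta_k)q_k+\eta_k+(1-\eta_k)\sigma_k\ge0.99(\eta_k+\sigma_k).$$
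Further, $1-y_k=d_k+(1-\eta_k)(d_k-\sigma_k)$. This is at least $d_k$ if $d_k\ge\sigma_k$. Otherwise $d_k\ge9/10$ and $\sigma_k\le1+\eta_k^2$, so it is at least $3/4$. Hence
$$1-|y_k|\ge\min\big(d_k,\ 0.99(\eta_k+\sigma_k),\ 3/4\big),$$
which proves c). It also shows that $1-y_k^2$ is at least $5/4$ times this minimum. By (3.3) and a), $|e_k|\le\min(2\eta_kd_k,\eta_k^2)$. Now d) follows from $d_{k+1}=1-y_k^2-e_k$.

*Claim b) for $k+1$.* By (3.1), $\sigma_{k+1}\le\frac98\sigma_k+\eta_kd_k/10$. If the minimum in d) is $3/4$, then $d_{k+1}\ge9/10$. If it is $\eta_k+\sigma_k$, then $d_{k+1}\ge\sigma_{k+1}$. If it is $d_k$, then $\sigma_k\le d_k$ by b), and again $d_{k+1}\ge\sigma_{k+1}$.

*Claim a) for $k+1$.* Clearly $d_{k+1}\le1+|e_k|\le1+\eta_{k+1}^2$. For $0\le j\le k$ put $w_j=1-y_j$. Then
$$d_{j+1}=2w_j-w_j^2-e_j,\qquad 0\le w_j\le2d_j\le4\xi_j,\qquad w_j\ge2d_j-\eta_jd_j-\sigma_j .$$
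Consequently,
$$-2\eta_j-4\xi_j\ \le\ \frac{d_{j+1}}{\xi_{j+1}}-\frac{d_j}{\xi_j}\ \le\ \eta_j^2 .$$
Summation gives $d_{k+1}\le2\xi_{k+1}$. If $\xi_{k+1}\le1/4$, then $\sum_{j\le k}4\xi_j\le1/3$, and summation also gives $d_{k+1}\ge\xi_{k+1}/2$. Otherwise $\xi_k>\eta_k$, so $d_k\ge\eta_k/2$, and d) gives $d_{k+1}\ge\eta_{k+1}/2$. □

Finally, write $\rho_k=\max\{|q_j|:\ k-L_k\le j\le k\}$. Then $|y_k|\le3\rho_k$. If $9\rho_k\le1$, then $\rho$ does not increase as long as the perturbations vanish, and
$$9\rho_{k+L_k+1}\le(9\rho_k)^2\quad\text{if } e_k=\dots=e_{k+L_k}=0. \tag{3.4}$$

# 4 RC Steps Inside the Squaring Process

## 4.1 The algorithm

For $n=2^i\ge n_0$, *stage $n$* consists of the integers $k$, possibly negative, with $n/2<m-k\le n$. Write $P=P(n)=2^{\lfloor i/4\rfloor}$. An integer $k$ of stage $n$ is a *checkpoint* if $P$ divides $m-k$. Its distance from the preceding checkpoint is $P$ or $2P$.

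In stage $n$ we approximately divide the polynomial $\Delta_n=q_{m-2n}-q_{m-n}$ by $x$, using Newton's iteration.

**Algorithm 4.1. A crude inverse in at most $m$ MMs.**

**Input:** $x$ and $m\ge n_0$.

**Initialization:** for each stage $n$ with $n_0\le n\le m$, write
$$\tau=m-3n/4,\qquad N=13P,\qquad \theta=2^{-3n^{1/10}},\qquad \Lambda_l=4^{m-7n/8}\theta^{-5l}.$$
Let $\mathcal S$ be the set of checkpoints in $[m-3n,\ m-7n/8]$. It contains both endpoints, and its gaps are at most $2P$.

**Computations:** run (3.2) in the form $q_{k+1}=(y_k+A_k)(y_k+B_k)$. Take $A_k=B_k=0$ except at the *loaded* steps listed below. At the time $\tau$ of each stage $n\le m$ form
$$X_0=4^{-3P}\sum_{j\in\mathcal S}4^j(q_j-q_\tau). \tag{4.1}$$
The loaded steps of this stage are as follows, where $0\le l<N$.

| step $t$ | $A_t$ | $B_t$ | linear combination formed afterwards |
|---|---|---|---|
| $\tau+2lP$ | $\theta X_l/\Lambda_l$ | $\theta\Lambda_lx$ | $Y_l=\theta^{-2}(q_{t+1}-q_t)$ |
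| $\tau+(2l+1)P$ | $\theta X_l/\Lambda_l$ | $\theta^3Y_l$ | $X_{l+1}=2X_l-\theta^{-4}\Lambda_l(q_{t+1}-q_t)$ |
| $\tau+2NP$ | $\theta X_N/\Lambda_N$ | $\theta^3\Delta_n$ | $V_n=\theta^{-4}\Lambda_N(q_{t+1}-q_t)$ |

**Output:** $X=\sum_nV_n$.

Every step is one MM. Since $2NP\le26\sqrt n<n/8$, all loaded steps are checkpoints of their own stage. The step preceding a checkpoint is never loaded, so $0\le q_j\le1$ at every checkpoint $j$ to which Lemma 3.1 applies, and also for $j<0$. We also have
$$\theta^{-5(N+1)}\le4^{n/32},\qquad 4^{N+1}\le 4^{n/32},\qquad x\Lambda_l\le4^{-3n/32}\xi_\tau\quad(l\le N+1). \tag{4.2}$$

## 4.2 The RC steps do not disturb the squaring

We prove (3.3) together with the following property of a checkpoint $t$ of stage $n$:
$$\xi_t\ge4^{P(n)}\quad\Longrightarrow\quad\rho_t\le\xi_t^{-10}. \tag{4.3}$$

**Lemma 4.1.** *Let $t$ be a loaded step of stage $n$. Assume (3.3) at all earlier steps and (4.3) at all checkpoints up to $t$. Then (3.3) holds at $t$. If $\xi_t\ge4^{10n}$, then also $|q_{t+1}|\le\xi_t^{-3}$.*

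**Proof.** By Lemma 3.1 a), $|q_j-q_{j'}|\le2\min(\xi_t,1)$ for $j,j'\le t$. The polynomials $X_l$, $Y_l$, and $\Delta_n$ are combinations of such differences. The absolute values of their coefficients sum to at most $\Lambda_l$, $\theta^{-2}$, and $1$, respectively. Hence $A_t$ and $B_t$ are bounded by $2\theta\min(\xi_t,1)$, with the possible exception of $B_t=\theta\Lambda_lx$.

*Case 1: $\xi_\tau<4^{n/32}$.* By (4.2) there is no exception. Since $|y_t|\le1$ and $5\theta\le\eta_t^2$, the perturbation $e_t=y_t(A_t+B_t)+A_tB_t$ satisfies (3.3). The last claim is vacuous in this case.

*Case 2: $\xi_\tau\ge4^{n/32}$.* At each loaded step $k\le t$ of the stage we have $\rho_k\le\xi_\tau^{-10}$, $|A_k|\le1$, and $|B_k|\le\xi_\tau$. Therefore
$$|q_{k+1}-A_kB_k|+|q_k|+y_k^2\le\xi_\tau^{-8}. \tag{4.4}$$
We compare $u_l=xX_l$ with the exact Newton sequence
$$u_0^*=4^{-3P}\sum_{j\in\mathcal S}\xi_jq_j,\qquad u^*_{l+1}=2u_l^*-(u_l^*)^2 .$$
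In this sum, the terms with $\xi_j<4^{2P}$ total at most $\frac434^{2P}$. By (4.3), the other terms total at most $1$. Thus all $u_l^*$ lie in $[0,1]$.

By (4.2) and (4.4), $|u_0-u_0^*|\le\xi_\tau^{-7}$ and $|Y_l-u_l|\le\xi_\tau^{-7}$. Likewise $|u_{l+1}-2u_l+u_lY_l|\le\xi_\tau^{-7}$. As long as $|u_l-u_l^*|\le1$, it follows that
$$|u_{l+1}-u_{l+1}^*|\le3|u_l-u_l^*|+3\xi_\tau^{-7}.$$
By induction, every $X_l$ formed so far satisfies
$$|u_l-u_l^*|\le4^{l+1}\xi_\tau^{-7}\le\xi_\tau^{-6}. \tag{4.5}$$
In the first row of the table, $A_tB_t=\theta^2u_l$. So $|A_tB_t|\le4\theta^2$ in all three rows, and (4.4) gives $|e_t|\le5\theta$. This proves (3.3), because $\xi_t\ge1$.

Finally, let $\xi_t\ge4^{10n}$. Then $\xi_\tau$ and all $\xi_j$, $j\in\mathcal S$, are at least $\xi_t^{0.7}$. By (4.3), $u_0^*\le\xi_t^{-6}$, and so $u_l^*\le2^lu_0^*\le\xi_t^{-5}$. By (4.5), $|u_l|\le\xi_t^{-4}$. Since now $x\Lambda_l\ge1$, we have $|A_tB_t|\le|u_l|$ in all three rows, with $l=N$ in the last one. Apply (4.4). □

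**Lemma 4.2.** *Bound (3.3) holds at all steps, and (4.3) holds at all checkpoints.*

**Proof.** We use induction on time. At unloaded steps $e_k=0$, and Lemma 4.1 covers the loaded steps. It remains to prove (4.3) at a checkpoint $t$ of stage $n$, assuming both claims at all earlier times.

Let $\xi_t\ge4^P$. Then $t-P\ge0$ and $\xi_k\ge1$ for $t-P\le k\le t$. In this range $d_k\ge2^{-O(n^{1/10})}$ by Lemma 3.1 a), and $L_k\le L:=L_{t-P}=O(n^{1/10})$. For $k\ge t-P+L$, Lemma 3.1 d) gives
$$d_{k+1}\ge\min\Big(\tfrac65\min_{k-L\le j\le k}d_j,\ \tfrac9{10}\Big).$$
The inner minimum thus grows by the factor $6/5$ every $L+1$ steps until it reaches $9/10$, and it does not fall below $9/10$ afterwards. This takes $O(n^{1/5})\le P/2$ steps, so $\rho_{t-P/2}\le1/10$.

The remaining $P/2$ steps are unloaded. They allow at least $2\log n$ applications of (3.4), whence
$$\rho_t\le(9\rho_{t-P/2})^{n^2}. \tag{4.6}$$

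Let $t'$ be the preceding checkpoint, which lies in stage $n$ or $2n$. If $\xi_{t'}<4^{20n}$, then $\xi_t\le4^{21n}$, and $\rho_t\le0.9^{n^2}\le\xi_t^{-10}$.

Otherwise $\rho_{t'}\le\xi_{t'}^{-10}$ and $|q_{t'+1}|\le\xi_{t'}^{-3}$. The latter bound follows from Lemma 4.1 if $t'$ is loaded, and from $|y_{t'}|\le3\rho_{t'}$ if it is not. The later steps before $t$ are unloaded, so $9\rho_{t-P/2}\le9\xi_{t'}^{-3}\le\xi_t^{-1}$. Now (4.6) gives (4.3). □

## 4.3 The accuracy of the output

**Lemma 4.3.** *For every stage $n\le m$ we have $|xV_n-\Delta_n|\le E_n:=\max(4^{3n},\xi_m)^{-1/60}$.*

**Proof.** Note that $|\Delta_n|\le\min(1,2\xi_{m-n})$.

If $\xi_\tau<4^{n/32}$, then $E_n=4^{-n/20}$. Here $|xV_n|\le2x\Lambda_{N+1}\le2\cdot4^{-n/16}$ and $|\Delta_n|\le2\cdot4^{-7n/32}$, which suffices.

Let $\xi_\tau\ge4^{n/32}$. By (4.2), (4.4), and (4.5),
$$|xV_n-\Delta_n|\le|\Delta_n|(1-u_0^*)^{2^N}+2\xi_\tau^{-6}.$$
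The second term is at most $E_n/2$, because $\max(4^{3n},\xi_m)\le\xi_\tau^{96}$. The first term is at most $E_n/2$ in each of the following three cases.

- All $j\in\mathcal S$ have $\xi_j\le1/4$. Then $E_n=4^{-n/20}$ and $|\Delta_n|\le4^{-n/8}$.
- All $j\in\mathcal S$ have $\xi_j>1/4$. Then $\xi_m>4^{3n-1}$ and $\xi_{m-2n}\ge\xi_m^{1/4}$. Property (4.3) at $m-2n$ and $m-n$ gives $|\Delta_n|\le\xi_m^{-2}$.
- Otherwise $E_n=4^{-n/20}$, and some $j\in\mathcal S$ has $4^{-2P-1}\le\xi_j\le1/4$. For this $j$ we have $q_j\ge1/2$. Hence $u_0^*\ge4^{-6P}$ and $(1-u_0^*)^{2^N}\le\exp(-2^P)\le4^{-n}$. □

From now on the variable is $v\in[0,1/2]$. For $0<\beta\le1/2$ write $z=\beta/(v+\beta)$. We call a polynomial $Z(v)$ a *$\beta$-resolvent* if
$$Z=z(1-\nu),\qquad|\nu|\le z/2\quad\text{on }[0,1/2].$$
Thus $Z/\beta$ approximates $1/(v+\beta)$ with the residual $\nu$, which is a polynomial. As an approximation to $1/v$, it has the residual
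$$1-vZ/\beta=z+(1-z)\nu\in[\,0,\ \min(1,3z/2)\,]. \tag{4.7}$$

**Proposition 4.1.** *For every $0<\beta\le1/2$, a $\beta$-resolvent $Z_\beta$ can be computed in $\frac12\log(1/\beta)+O(1)$ MMs.*

**Proof.** Apply Algorithm 4.1 to $x=v+\beta$, with the least $m$ such that $4^m\beta\ge4^{2n_0}$. The sum of all $\Delta_n$ telescopes to $1-q_{m-n_0}$. Since $\xi_{m-n_0}\ge\xi_m^{1/2}\ge4^{n_0}$, property (4.3) and Lemma 4.3 give
$$|1-xX|\le\xi_m^{-5}+\xi_m^{-1/120}\sum_n4^{-n/40}\le\xi_m^{-1/120}.$$
Seven Newton's steps decrease the residual to at most $1/\xi_m\le z/2$. Multiply the result by $\beta$. □

# 5 A Long Homotopic Step

## 5.1 Powers of the input at no cost

**Lemma 5.1.** *Let $2\le r\le m^{1/40}$ be an integer. For each $0\le j<r$, some linear combination of the polynomials $1,q_0,\dots,q_{r-2}$ of Algorithm 4.1 differs from $x^j$ by at most $2^{O(r^3)}x^r$ on $[0,1]$.*

**Proof.** No step before $m/4$ is loaded. Define $\bar q_0=1-x$ and $\bar q_{k+1}=(2\bar q_k-1)^2$, so that $2\bar q_k-1=T_{2^k}(1-2x)$. For $k\le r$, Lemma 3.1 gives
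$$|y_k-(2q_k-1)|=|\eta_kd_k+(1-\eta_k)\sigma_k|\le3\eta_r .$$
Hence $|q_{k+1}-\bar q_{k+1}|\le4|q_k-\bar q_k|+6\eta_r$, and so $|q_k-\bar q_k|\le2\cdot4^k\eta_r$ on $[0,1]$. These polynomials have degree at most $2^r$. By Markov's inequality, their derivatives of orders up to $r$ are bounded by $2^{O(r^2)}$, and those of $q_k-\bar q_k$ by $2^{O(r^2)}\eta_r$.

Form the $r\times r$ matrix of the coefficients of $1,x,\dots,x^{r-1}$ in $1,\bar q_0,\dots,\bar q_{r-2}$. The value
$$T_\ell^{(j)}(1)=\prod_{i=0}^{j-1}\frac{\ell^2-i^2}{2i+1}$$
is a polynomial in $\ell^2$ of exact degree $j$. Our matrix is therefore equivalent to the Vandermonde matrix with the nodes $\ell^2$ for $\ell=0,1,2,4,\dots,2^{r-2}$, and it is nonsingular. Its entries are integers, so its inverse has norm $2^{O(r^3)}$ by Cramer's rule.

Since $r^3\le m^{3/40}$ and $\eta_r\le2^{-(m/2)^{1/10}}$, the same bound holds with $q_k$ in place of $\bar q_k$. Thus a combination with coefficients bounded by $2^{O(r^3)}$ agrees with $x^j$ through order $r-1$. Taylor's remainder formula completes the proof. □

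## 5.2 From a resolvent to polynomials in it

A $\beta$-resolvent approximates $z$ only crudely. We show that the error in a high power of it can be cancelled by a polynomial that Lemma 5.1 supplies.

**Proposition 5.1.** *Fix a constant $A$. Let $N$ be a power of two that is sufficiently large in terms of $A$, and let*
$$D=N^8,\qquad\beta_1/N\le\beta\le\beta_1,\qquad D^{100}\le\log(1/\beta_1).$$
*Suppose that a program with at most $\frac12\log(1/\beta)+A$ MMs has computed $Z_{\beta_1}$ as in Proposition 4.1, and also a $\beta$-resolvent $Z$. Write $z=\beta/(v+\beta)$. Then there is a function $G$ on $[0,1/2]$ with the following properties.*

a) *$|G|\le2$ everywhere, and $|G-1|\le\exp(-N^{1/3})$ wherever $z\ge N^{-1/2}$.*

b) *After $\log D+O_A(1)$ further MMs, one MM yields a polynomial within $\beta^{3/2}$ of $S(z)G$ on $[0,1/2]$. Here $S$ is any real polynomial of degree at most $D$ that is divisible by $z^2$ and bounded by $2D^2$ on $[0,1]$.*

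**Proof.** Write $Z=z(1-\nu)$. Let $\ell\ge32$ be a power of two, to be chosen in terms of $A$. By $\log\ell$ Newton's steps and $\log(2D)$ squarings, compute
$$W=\big(z(1-\nu^\ell)\big)^{2D}=z^{2D}e^{-2Df},\qquad f=-\ln(1-\nu^\ell)\ge0 .$$

*Step 1: approximation of $\nu$ by polynomials in $z$.* Put $w=v/\beta=1/z-1$ and $\phi(w)=\nu(\beta w)$. The degree of $\nu$ is at most $2^{A+1}\beta^{-1/2}$. Markov's inequality gives $|\phi^{(j)}|\le C_A^{\,j}$ on $[0,1/(2\beta)]$.

Let $K$ range over the powers of two with $K_0\le K\le N$, where $K_0$ is a large power of two depending on $A$ only. The Taylor polynomial $\phi_K$ of $\phi$ at $0$ of degree $K^2-1$ has error at most $(C_AK)^{K^2}/(K^2)!\le e^{-K}$ on $[0,K]$. Put
$$\psi_K(z)=\sum_{j=1}^K(1-z)^j=w\big(1-(1-z)^K\big)\in[0,K],\qquad F_K=\phi_K(\psi_K(z)).$$
Then $F_K$ has degree at most $K^3$ in $z$, and $|F_K|\le0.6$.

For $z\ge K^{-1/2}$ we have $|\psi_K-w|\le\sqrt K e^{-\sqrt K}$, and so $|F_K-\nu|\le e^{-\sqrt K/2}$. For $z<K^{-1/2}$ we have $\psi_K\ge\sqrt K-2$ by monotonicity. Since $|\phi(w)|\le1/(2+2w)$, both $|F_K|$ and $|\nu|$ are then at most $K^{-1/2}$.

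*Step 2: approximation of $f$.* Put $f_K=\sum_{j=1}^KF_K^{\ell j}/j$. It has degree at most $\ell K^4$ in $z$, and $|f_K|\le2\cdot0.6^\ell$. The function $-\ln(1-y^\ell)$ has derivative bounded by $1$ on $[-0.6,0.6]$. Step 1 therefore gives, uniformly in $\ell\ge32$,
$$|f-f_K|\le2e^{-\sqrt K/2}\ \text{ for } z\ge K^{-1/2},\qquad|f-f_K|\le K^{-10}\ \text{ for all } v\in[0,1/2]. \tag{5.1}$$
Write $f_N=\sum_K\hat f_K$, where $\hat f_{K_0}=f_{K_0}$ and $\hat f_K=f_K-f_{K/2}$ for $K>K_0$. Let $a_K$ be the maximum of $|\hat f_K|$ for $v\in[0,1/2]$. Then $a_K\le4\cdot0.6^\ell$ and $a_K=O_A(K^{-10})$. Taking the geometric mean, we get $a_K=O_A(0.6^{\ell/2}K^{-5})$. Choose $\ell$ so large that
$$\ell\sum_KK^4a_K\le1/40 .$$

*Step 3: cancellation of the factor $e^{-2Df}$.* Let $\exp_r$ be the Taylor polynomial of the exponential of degree $r$. If $|y|\le a$ and $r\ge10a+N$, then
$$|e^{-y}\exp_r(y)-1|\le e^{2a}\big(ea/(r+1)\big)^{r+1}\le e^{-N}.$$
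Put
$$r_K=\lceil20Da_K\rceil+N,\qquad Q(z)=\prod_K\exp_{r_K}(2D\hat f_K),\qquad G=Q(z)e^{-2Df}.$$
The degree of $Q$ is at most $\sum_K\ell K^4r_K\le D/2+4\ell N^5\le D$. The function $G$ is $e^{2D(f_N-f)}$ times at most $\log N$ factors, each within $e^{-N}$ of $1$. So (5.1) implies a).

*Step 4: evaluation.* We have $S(z)G=W\cdot z^{-2D}S(z)Q(z)$. The second factor is a polynomial in $1/z$ of degree at most $2D-2$. Its coefficients are bounded by $2^{O(D)}$, because $SQ$ has degree at most $2D$ and is bounded by $4D^2e^{2D}$ on $[1/2,1]$.

Let $x=v+\beta_1$. As a polynomial in $x/\beta_1$, the same factor has coefficients bounded by $N^{O(D)}$. Replace the powers of $x$ by the combinations of Lemma 5.1, with $r=2D$. The lemma applies because the run that produced $Z_{\beta_1}$ had $m\ge D^{100}/2$. Then multiply by $W$.

Since $0\le W\le z^{2D}\le(\beta_1/x)^{2D}$, the error is at most
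$$(\beta_1/x)^{2D}\cdot2^{O(D^3)}\beta_1^{2-2D}x^{2D}=2^{O(D^3)}\beta_1^2\le\beta^{3/2}.$$
This proves b). □

# 6 A Homotopic RC Algorithm for a Positive Definite Matrix

In this section we assume that $\log(1/\varepsilon)\le(\log\kappa)^c$. Let $b=2^s$ be the least power of two with $b\ge\log(1/\varepsilon)$. After halving $M$, our task is to compute, in $\frac12\log\kappa+\log b+O(1)$ MMs, a polynomial $U$ such that
$$|1-vU|\le2^{-b}\quad\text{for } 1/(2\kappa)\le v\le1/2. \tag{6.1}$$

If $b$ is bounded by an absolute constant, take $Z_\beta/\beta$ for $\beta=1/(8\kappa)$. By (4.7) its residual is below $1/2$, and $O(1)$ Newton's steps finish the task. So assume that $b$ is large, and write
$$N_1=b^{16},\qquad D_1=N_1^8,\qquad\Omega=2^{4s-1}D_1,\qquad\delta=\Omega^{-18},$$
$$N_2=\Omega^{40},\qquad D_2=N_2^8,\qquad\beta_2=\frac{D_2^2}{4b^2\kappa},\qquad\beta_1=\beta_2/\delta .$$
The numbers $D_2$ and $\kappa\beta_1$ are bounded by fixed powers of $b$, and $b\le2(\log\kappa)^c$. We fix $c$ so small that $D_2^{100}\le\log(1/\beta_1)$.

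The homotopy passes through the shifts $\beta_1$, $\beta_2$, and $0$. We write
$$w=v/\beta_1,\qquad z_1=1/(1+w),\qquad z_2=\beta_2/(v+\beta_2)=\delta/(w+\delta),$$
and note that $z_2\ge\delta z_1$. We begin by computing $Z_1=Z_{\beta_1}$ and $r_0=1-wZ_1$. By (4.7), $0\le r_0\le\min(1,3z_1/2)$.

## 6.1 Refinement at the larger eigenvalues

Refinement of the residual $r_0$ consists of the $2s$ products
$$r_{i+1}=r_i\cdot r_i,\qquad\pi_{i+1}=\pi_i\cdot(1+r_i),\qquad i=0,\dots,s-1,\quad\pi_0=1. \tag{6.2}$$
They yield $(1-r_0)\pi_s=1-r_0^b$. We perform them inside a short Chebyshev process, whose result we use in Section 6.2.

Let $\omega=2^{-b^5}$. For $a\in\{1/4,1/8\}$ put
$$\Gamma_a(z)=\sum_{j\ge3aD_1/4}\binom{D_1/2}{j}z^j(1-z)^{D_1/2-j}.$$
This polynomial is divisible by $z^2$ and maps $[0,1]$ into itself. By Hoeffding's inequality for the binomial distribution, it is within $e^{-D_1/256}\le\omega/10$ of $0$ for $z\le a$, and equally close to $1$ for $z\ge2a$.

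Write $z_1=\cos^2\varphi$ with $0\le\varphi<\pi/2$, and put
$$\chi=\Gamma_{1/4}(z_1),\qquad\chi'=\Gamma_{1/8}(z_1),\qquad p_0=\chi\cos^2(D_1\varphi/2).$$
These are polynomials in $z_1$ of degree at most $D_1$. Apply Proposition 5.1 with $\beta=\beta_1$ and $N=N_1$. In $\log D_1+O(1)$ MMs it yields polynomials $\tilde\chi$, $\tilde\chi'$, $\tilde p_0$ that are within $\omega$ of these three functions on all of $[0,1/2]$. Indeed, where $z_1<N_1^{-1/2}$, the three functions are at most $\omega/10$ and $|G|\le2$.

Now perform the $4s$ steps
$$\tilde p_{k+1}=(2\tilde p_k-\tilde\chi+A_k)(2\tilde p_k-\tilde\chi+B_k),\qquad k=0,\dots,4s-1.$$
Let $\theta_1=4^{-b}$ and $\theta_{l+1}=\theta_l^3$. Since $9^s<b^{3.2}$, we have $\omega\le\theta_{2s}^4$. For odd $k$ take $A_k=B_k=0$. For $k=2l-2$, let $A_k$ and $B_k$ be $\theta_l$ times the two factors of the $l$-th product in (6.2), and use $\tilde p_{k+1}/\theta_l^2$ as the value of this product from then on. Let $\tilde\pi$ be the value so obtained for $\pi_s$, and compute
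$$U_1=Z_1\,\tilde\pi\,(1-\tilde\chi')/\beta_1 .$$

**Lemma 6.1.** a) *The polynomial $\tilde p_{4s}$ takes values within $2^{-b}$ of $[0,1]$. For $z_1\ge1/2$ it is within $2^{1-b}$ of $\cos^2(\Omega\varphi)$.*

b) *We have $|1-vU_1|\le3$ on $[0,1/2]$, and $|1-vU_1|\le2^{-b}/6$ for $z_1\le1/8$.*

**Proof.** a) Define $p_{k+1}=(2p_k-\chi)^2$. By induction, $0\le p_k\le\chi\le1$. We claim that
$$|\tilde p_k-p_k|\le18^k\theta_1\le b^{17}4^{-b}.$$
Assume this up to $k$. Every value already obtained for an $l$-th product is then at most $2\theta_l^{-2}$ in modulus. Hence $|A_k|,|B_k|\le3\theta_1$, and
$$|\tilde p_{k+1}-p_{k+1}|\le3\big(2|\tilde p_k-p_k|+4\theta_1\big),$$
which proves the claim. For $z_1\ge1/2$ we have $|\chi-1|\le\omega$. The same recursive estimate shows that $p_k$ is then within $18^k\theta_1$ of $\cos^2(2^{k-1}D_1\varphi)$. This proves a).

b) Let $z_1\le1/4$. Then $|\tilde\chi|,|\tilde p_0|\le2\omega$ and $r_0\le3/8$, and all exact factors in (6.2) are at most $2$. We show by induction on $l$ that
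$$|2\tilde p_{2l-2}-\tilde\chi|\le1000\,\theta_1\theta_l \tag{6.3}$$
and that the first $l$ products have errors at most $\epsilon_l$, where $\epsilon_0=0$ and $\epsilon_l=5(\epsilon_{l-1}+1000\,\theta_1)$. Note that $\epsilon_{2s}\le b^64^{-b}$.

Bound (6.3) holds for $l=1$. Given (6.3), the value $\tilde p_{2l-1}/\theta_l^2$ is a product of two factors, each within $\epsilon_{l-1}+1000\,\theta_1\le1$ of the exact one. Its error is thus at most $\epsilon_l$, and $|\tilde p_{2l-1}|\le9\theta_l^2$. The next step gives $|\tilde p_{2l}|\le400\,\theta_l^4$. Since $\omega\le\theta_l^4\le\theta_1\theta_{l+1}$, bound (6.3) follows for $l+1$.

Now $vU_1=(1-r_0)\tilde\pi(1-\tilde\chi')$. For $z_1\le1/4$, the product $(1-r_0)\tilde\pi$ is within $(3/8)^b+b^64^{-b}$ of $1$, so $|vU_1|\le2$. For $z_1\le1/8$ we also have $|\tilde\chi'|\le2\omega$, which gives the second claim. For $z_1\ge1/4$ we have $|1-\tilde\chi'|\le2\omega$ and $|\tilde\pi|\le2\theta_{2s}^{-2}$, so $|vU_1|\le1$. □

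The computations of this subsection take $\log D_1+4s+O(1)=\log\Omega+O(1)$ MMs.

## 6.2 Transition to the second shift

The next lemma shows that these $\log\Omega$ MMs also count in full towards decreasing the shift.

**Lemma 6.2.** *A $\beta_2$-resolvent can be computed in $8\log\Omega+O(1)$ further MMs.*

**Proof.** The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. Put
$$\gamma=\Omega^{-4},\qquad Y=(\gamma+1-\tilde p_{4s}+wZ_1)/8 .$$
Recall that $\tan^2\varphi=w$ and $wZ_1\asymp w/(1+w)$, and that $2^{1-b}\le\gamma/2$. By Lemma 6.1 a), $0<Y\le1/2$, and
$$Y\asymp\gamma+\Omega^2w\ \text{ for } w\le\Omega^{-2},\qquad Y\gtrsim\Omega^{-2}\ \text{ otherwise}.$$
Compute $Z'=Z_\gamma(Y)\asymp\gamma/(Y+\gamma)$ in $2\log\Omega+O(1)$ MMs. Then
$$Z'\asymp1/(1+\Omega^6w)\ \text{ for } w\le\Omega^{-2},\qquad0<Z'\lesssim\Omega^{-2}\ \text{ otherwise}.$$

Compute $X'=c_1\big(1+\Omega^6(Z')^3\big)Z_1$ and $Y'=(w+\delta)X'$. For a small absolute constant $c_1>0$ we have $0<Y'\le1/2$, and
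$$Y'\gtrsim\Omega^6(w+\delta)\ \text{ for } w\le\Omega^{-6},\qquad Y'\gtrsim\Omega^{-6}\ \text{ otherwise}.$$

Put $\gamma'=c_2\Omega^{-12}$, and compute $X''=X'Z_{\gamma'}(Y')/\gamma'$ in $6\log\Omega+O(1)$ MMs. By (4.7), for a small absolute constant $c_2>0$,
$$|1-(w+\delta)X''|\le\frac{3\gamma'}{2Y'}\le\tfrac12\max(z_2,\delta^{1/3}).$$
Two Newton's steps decrease this residual to at most $\frac1{16}\max(z_2,\delta)$.

The polynomial $Z_1$ also approximates $1/(w+\delta)$, with a residual of modulus at most $3z_1/2$. Combine the two approximations by (2.1). The new residual is at most $\frac3{32}\max(z_1z_2,\delta z_1)\le z_2/2$ in modulus. Multiplication by $\delta$ gives a $\beta_2$-resolvent. □

The total number of MMs so far is
$$\tfrac12\log(1/\beta_1)+9\log\Omega+O(1)=\tfrac12\log(1/\beta_2)+O(1). \tag{6.4}$$

## 6.3 The smaller eigenvalues and the overall number of MMs

By (6.4), Proposition 5.1 applies with $\beta=\beta_2$, $N=N_2$, and an absolute constant $A$. Put $a=(b/D_2)^2$ and
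$$R(z)=\frac{T_{D_2}\big((2z-1)/(1-2a)\big)}{T_{D_2}\big(1/(1-2a)\big)},\qquad S(z)=\frac{z\,(1-R(z))}{1-z}.$$
We have $R(0)=R(1)=1$ and $|R|\le1$ on $[0,1]$. The denominator of $R$ is at least $\frac12(1+2\sqrt a)^{D_2}\ge e^b/2$, so $|R|\le2e^{-b}$ on $[a,1-a]$. The function $S$ is a polynomial of degree $D_2$ that is divisible by $z^2$. By Markov's inequality, it is bounded by $2D_2^2$ on $[0,1]$.

Let $\beta_2U_2$ be the approximation to $S(z_2)G$ given by Proposition 5.1. Since $v/\beta_2=(1-z_2)/z_2$,
$$|vU_2-(1-R(z_2))G|\le\beta_2^{1/2}.$$
Hence $|1-vU_2|\le6$ on $[0,1/2]$.

Let $v\ge1/(2\kappa)=2a\beta_2$ and $z_1\ge1/8$. Then $z_2\le1-a$ and $z_2\ge\delta/8\ge N_2^{-1/2}\ge a$. Therefore
$$|1-vU_2|\le\exp(-N_2^{1/3})+4e^{-b}+\beta_2^{1/2}\le2^{-b}/3 .$$

Finally, combine $U_1$ and $U_2$ by (2.1). The product of their residuals is at most $3\cdot2^{-b}/3$ for $z_1\ge1/8$, and at most $6\cdot2^{-b}/6$ for $z_1\le1/8$, by Lemma 6.1 b). This proves (6.1). By (6.4), the overall number of MMs is
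$$\tfrac12\log(1/\beta_2)+\log D_2+O(1)=\tfrac12\log\kappa+\log b+O(1).$$

# 7 Indefinite and General Matrices

**Proof of Theorem 1.1.** The lower bound was proved in Section 2. Section 6 gives the upper bound for positive definite matrices when $g\le c\log\log\kappa$.

For larger $g$, first reach the residual norm $2^{-(\log\kappa)^c}$ and then perform $\lceil g-c\log\log\kappa\rceil$ Newton's steps. This uses $\frac12\log\kappa+2g-c\log\log\kappa+O(1)$ MMs, as claimed.

If $M$ is indefinite or general, then $M^*M$ is positive definite with spectrum in $[\kappa^{-2},1]$. Let $U$ be the polynomial just constructed for this interval, and output $X=U(M^*M)M^*$. Then
$$I-XM=I-U(M^*M)\,M^*M .$$
The cost is that of the positive definite case with $\kappa^2$ in place of $\kappa$, plus two MMs. □

**Remark 7.1.** The same formula applies to a rectangular or singular matrix $M$ whose nonzero singular values lie in $[1/\kappa,1]$. The singular value decomposition gives $\|X-M^+\|_2\le\varepsilon\|M^+\|_2$. So the upper bound with $\alpha=1$ also holds for the Moore–Penrose inverse.

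# 8 Conclusion

For $\log(1/\varepsilon)\le(\log\kappa)^c$, the degree bound determines the number of MMs needed for inversion up to an absolute additive constant. The restriction on $\varepsilon$ comes from Lemma 5.1, which supplies only a power of $\log\kappa$ monomials. We do not know whether the degree bound is attainable for $\varepsilon=1/\kappa$, or for fixed $\kappa$ as $\varepsilon\to0$.

The proof gives a very large $C$ and a very small $c$. It relies on exact cancellations, so it does not provide a practical or numerically stable replacement for Newton's iteration. We have not treated the compression of displacements for structured matrices.
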